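\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\intr}{int}

\title{\LARGE \bf A Necessary and Sufficient Condition for Obstacle-Independent Liveness of Fully Actuated CBF Controllers Among Disjoint Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers based on Quadratic Programs (QPs) with Control Barrier Functions (CBFs) are safe by construction, but whether they reach the goal depends on the obstacles. This paper determines when liveness can be designed without knowing them. The plant is fully actuated, and the obstacles are finitely many disjoint convex bodies with analytic, positively curved boundaries, known only to lie in an open region $\Omega$. The answer depends on whether $\Omega$ contains a \emph{fence}, a closed convex hypersurface around the goal. If it does not, then for each compact part of $\Omega$ and each positive lower bound on curvature, one strongly convex polynomial Control Lyapunov Function (CLF) makes every undesirable equilibrium unstable for all arrangements. Almost every trajectory then reaches the goal if the closed loop is locally Lipschitz, as it is on any bounded set for large CBF gains. If $\Omega$ contains a fence, then every smooth, globally stabilizing choice of nominal controller, CLF and cost is trapped, at all large gains, by disjoint ellipsoids in $\Omega$, which may be numerous and closely spaced. We also show that homogeneous CLFs do not always suffice, and that in dimension three or more convex CLFs do not always suffice once obstacles overlap.
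\end{abstract}

\section{INTRODUCTION}

An autonomous system must avoid unsafe states and must also complete its task. These requirements are known as safety and liveness. The safety filter \cite{Wabersich} and the CLF-CBF QP \cite{Ames} are attractive because they appear to separate the two: a stabilizing controller is designed once, and each obstacle later adds one constraint. Safety survives this separation. Liveness may not, since the QP can create asymptotically stable equilibria on obstacle boundaries \cite{RAT}.

In \cite{RCA}, Reis, Carvalho and Aguiar place both controllers in one QP with multiple CBFs, and relate the stability of its boundary equilibria to the curvatures of the CLF and the CBFs. In \cite{RA}, a CLF is called \emph{compatible} if the goal is the only stable equilibrium, and quadratic CLFs are reshaped online in pursuit of this property. Limit cycles and unbounded trajectories of safety filters are exhibited in \cite{Mestres}, stability certificates for linear plants with affine constraints are derived in \cite{Mousavi}, and in \cite{Chen} the nominal controller is trained on a given set of obstacles. These works take the obstacles as given.

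A parallel line of work concerns navigation functions, which exist on every compact connected manifold with boundary but are built from the full map \cite{KR}. For a prescribed attractive potential, convergence is known when the obstacles are curved enough relative to its level sets \cite{FK,PKR,SPF}. Roundness is also necessary for policies that must decrease the distance to arbitrarily placed goals \cite{AK}. Flat ellipsoids are addressed in \cite{KPR} by a correction that uses their centers, and the use of partial knowledge of the environment is studied in \cite{VK}.

This paper starts from the QP of \cite{RCA} and asks how much must be known about the location of the obstacles for its stabilizing part to be designed in advance. The plant is fully actuated, and obstacles are convex with analytic, positively curved boundaries. The contributions are as follows.
\begin{itemize}
\item For disjoint obstacles in an open region, Theorem~\ref{thm:main} gives a necessary and sufficient condition: the region must contain no closed convex hypersurface around the goal. When it holds, one convex polynomial CLF serves all arrangements in a given compact subset with a given lower curvature bound. When it fails, no smooth stabilizing design does so at large CBF gains.
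\item Every arrangement of disjoint obstacles, however flat or numerous, has a single compatible convex polynomial CLF (Corollary~\ref{cor:map}). Given bounds on location and curvature, one collision-free path is enough information to choose it (Corollary~\ref{cor:path}).
\item In dimension at least three, a design that violates a Frobenius condition can be trapped at large gains even though all its undesirable equilibria are unstable (Theorem~\ref{thm:frob}).
\item Some $n+1$ disjoint ellipsoids in $\R^n$ defeat all homogeneous CLFs, including the quadratic ones. For $n\ge3$, some overlapping ellipsoids defeat all convex CLFs (Theorem~\ref{thm:limits}).
\end{itemize}

\section{PRELIMINARIES}

{\it Notation}: The Euclidean inner product and norm are $x\cdot y$ and $|x|$, and $|x|_P^2=x^\tp Px$. The closed ball of radius $R$ about the origin is $B_R$. For a matrix $A$ and a subspace $T$, the map $A_T:T\to T$ is $A$ followed by orthogonal projection onto $T$. Smooth means $C^\infty$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

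\subsection{Obstacles and Barrier Functions}

Consider the control affine system
\begin{align}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m, \label{eq:plant}
\end{align}
whose goal is the origin.

\begin{assumption}
Throughout, $n\ge2$, the maps $f,g$ are smooth, and $g(x)$ has rank $n$ for all $x$.
\end{assumption}

\begin{definition}[Arrangements]
An \emph{obstacle} is a compact convex body $\Ob\not\ni0$ whose boundary is real analytic and has positive principal curvatures. An \emph{arrangement} is a finite family of pairwise disjoint obstacles. It is a \emph{$(Z,\kappa)$-arrangement} if they lie in the set $Z$ and all their principal curvatures are at least $\kappa$.
\end{definition}

No bound is placed on the number of obstacles or on the gaps between them. The outer unit normal of $\Ob_i$ is $\nn_i$.

\begin{definition}[CBFs]
A CBF for $\Ob_i$ is a smooth function $h_i$ with $\Ob_i=\{h_i\le0\}$ and $\nabla h_i\ne0$ on $\{h_i=0\}$, together with a smooth extended class $\mathcal K$ function $\alpha_i$ with $\alpha_i'(0)>0$. The CBFs have \emph{gain} $a$ if $\alpha_i(s)=as$ for all $i$. The safe set is $\Cs=\bigcap_i\{h_i\ge0\}$.
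\end{definition}

\subsection{QP-Based Controllers}

The generalized controller of \cite{RCA} solves
\begin{align}
\min_{(u,\delta)}\ &\tfrac12|u-u_{nom}(x)|_{H(x)}^2+\tfrac12p\delta^2 \label{eq:QP}\\
\text{s.t. }&L_fV+L_gV\,u\le-\gamma(V)+\delta,\nonumber\\
&L_fh_i+L_gh_i\,u\ge-\alpha_i(h_i),\quad i=1,\dots,N.\nonumber
\end{align}
Here $H(x)$ is symmetric positive definite, $p>0$, $\gamma$ is of class $\mathcal K$, and $V$ is positive definite or identically zero. Taking $V=0$ gives the safety filter, and $u_{nom}=0$ gives the CLF-CBF QP. The closed-loop vector field is $f_{cl}$, and $f_0$ is the closed-loop field in the absence of obstacles. Define
\begin{align}
f_{nom}&=f+gu_{nom},\qquad G=gH^{-1}g^\tp>0,\nonumber\\
M&=G^{-1}+p\nabla V\nabla V^\tp,\nonumber\\
\omega&=G^{-1}f_{nom}-p\gamma(V)\nabla V. \label{eq:omega}
\end{align}
Thus $G\omega$ is the field $f_{\mathcal A}$ of \cite{RCA} with zero multipliers.

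\begin{definition}[Designs]
A \emph{design} is a smooth choice of $(u_{nom},V,H,p,\gamma)$. It is \emph{stabilizing} if the origin is globally asymptotically stable for $f_0$. Let $W$ be smooth, proper and positive definite, with $\nabla W\ne0$ off the origin. A \emph{$W$-design} is a design with $V\in\{0,W\}$ and $f_{nom}=-kG\nabla W$ for a constant $k\ge0$, where $k>0$ if $V=0$.
\end{definition}

For a driftless plant, the usual CLF-CBF QP with CLF $W$ is a $W$-design for all $H,p,\gamma$. For any plant \eqref{eq:plant}, $W$-designs exist because $u_{nom}$ can cancel the drift. They satisfy
\begin{align}
\omega=-\mu\nabla W,\qquad \mu=k+p\gamma(V)>0\ \text{ for }x\ne0. \label{eq:grad}
\end{align}

\begin{lemma}\label{lem:kkt}
For $x\in\Cs$, the QP is feasible and $v=f_{cl}(x)$ satisfies
\begin{align}
(G^{-1}+\tau p\nabla V\nabla V^\tp)v&=\omega+\textstyle\sum_i\lambda_i\nabla h_i, \label{eq:kkt}\\
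\omega\cdot v&\ge|v|_{G^{-1}}^2. \label{eq:key}
\end{align}
Here $\lambda_i\ge0$ vanishes for inactive constraints, $\tau\in[0,1]$, and $\tau=1$ if $\nabla V\cdot v+\gamma(V)\ge0$.
\end{lemma}
\begin{proof}
An input giving $v=0$ is feasible with $\delta=\gamma(V)$. The KKT conditions give $G^{-1}(v-f_{nom})=-p\delta\nabla V+\sum_i\lambda_i\nabla h_i$ with $\delta=\max\{0,\nabla V\cdot v+\gamma(V)\}$. Since $\gamma(V)\ge0$, we can write $\delta=\gamma(V)+\tau\nabla V\cdot v$ with $\tau$ as stated. This gives \eqref{eq:kkt}. Multiplying by $v$ and using $\lambda_i\nabla h_i\cdot v=-\lambda_i\alpha_i(h_i)\le0$ gives \eqref{eq:key}.
\end{proof}

In particular, $f_0$ and $\omega$ have the same zeros. Hence every $W$-design is stabilizing, and every stabilizing design has $\omega\cdot f_0>0$ off the origin.

For an arrangement, the QP is strictly feasible near $\Cs$. Therefore $f_{cl}$ is continuous there, and $\Cs$ is forward invariant. At a point of $\Cs$ where at most one CBF constraint is active, the active constraints have linearly independent gradients in $(u,\delta)$, so $f_{cl}$ is Lipschitz nearby \cite{Robinson}. This applies to $f_0$. It also applies on all of $\Cs$ if the CBFs have \emph{short range}, meaning that the $\nabla h_i$ have pairwise disjoint supports.

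\begin{lemma}[Large Gains]\label{lem:gain}
Fix a design, an arrangement, functions $h_i$, a compact set $K\subset\Cs$ and $\eta>0$. For all large gains, at most one CBF constraint is active at each $x\in K$, so $f_{cl}$ is locally Lipschitz near $K$. Moreover, if constraint $i$ is active at $x\in K$, then some $y\in\partial\Ob_i$ satisfies
\[
|x-y|\le\eta,\qquad \Big|\frac{\nabla h_i(x)}{|\nabla h_i(x)|}-\nn_i(y)\Big|\le\eta .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:key}, $|v|\le\|G\|\,|\omega|$ for every gain $a$. An active constraint therefore has $h_i(x)\le C/a$. The claims follow from compactness and disjointness.
\end{proof}

\section{Closed-loop Analysis}

\subsection{Boundary Equilibrium Points}

The next lemma restates a known computation \cite{RAT,RCA,Mestres} in terms of $\omega$.

\begin{lemma}[Closed-Loop Jacobian]\label{lem:jac}
Consider a stabilizing design and an arrangement. A point $z\in\Cs\setminus\{0\}$ is an equilibrium if and only if $z\in\partial\Ob_i$ and $\omega(z)=-|\omega(z)|\nn_i(z)$ for some $i$. Near such a point, $v=f_{cl}$ is smooth and satisfies
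\begin{align}
Mv=\omega+\lambda_i\nabla h_i,\qquad \nabla h_i\cdot v=-\alpha_i(h_i). \label{eq:active}
\end{align}
Let $T$ be the tangent space of $\partial\Ob_i$ at $z$ and $S=(\nabla^2h_i)_T/|\nabla h_i|$ its shape operator. The eigenvalues of $Df_{cl}(z)$ are $-\alpha_i'(0)$ and those of
\begin{align}
J=M_T^{-1}\big((D\omega)_T+|\omega|S\big). \label{eq:J}
\end{align}
\end{lemma}
\begin{proof}
The first claim is the KKT system at $v=0$, since $\omega(z)\ne0$. By continuity, near $z$ only constraint $i$ is active and $\lambda_i>0$. Also $\tau=1$ there, since $V=0$ or $\gamma(V(z))>0$. This gives the nonsingular linear system \eqref{eq:active} for $(v,\lambda_i)$. Differentiating its second equation at $z$ yields $\nabla h_i^\tp Dv=-\alpha_i'(0)\nabla h_i^\tp$, so $T$ is invariant under $Dv$. Differentiating the first along $T$ and projecting onto $T$ yields \eqref{eq:J}.
\end{proof}

\begin{remark}
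For $G=I$ and $V=0$, the test of \cite[Thm.~3]{RCA} examines the quadratic form of $J$. A nonsymmetric Hurwitz matrix can have an indefinite form, so only the eigenvalues of $J$ are used here. Note also that Lemmas~\ref{lem:kkt}--\ref{lem:jac} use neither analyticity nor the condition $0\notin\Ob_i$.
\end{remark}

\begin{lemma}\label{lem:null}
Let a vector field be locally Lipschitz near a forward invariant set $E$. Let $\mathcal U$ be the set of equilibria near which it is smooth and whose Jacobian has an eigenvalue with positive real part. Then the states in $E$ whose solutions converge to a point of $\mathcal U$ form a null set.
\end{lemma}
\begin{proof}
The argument is that of \cite{Lee}. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, each point of $\mathcal U$ has a neighborhood such that the states whose forward orbits stay in it lie on a $C^1$ disc of dimension less than $n$. Countably many such neighborhoods cover $\mathcal U$. A solution converging to a point of $\mathcal U$ lies on one of their discs at some integer time. The flow maps are injective and locally bi-Lipschitz, so preimages of null sets are null.
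\end{proof}

\subsection{Convergence under a Curvature Condition}

One sufficiently flat direction of the level set is enough to destabilize a boundary equilibrium. Conditions of this type appear in \cite{FK,RAT,SPF}.

\begin{proposition}\label{prop:conv}
Suppose that for each $x\in Z$ there is a unit vector $\xi\perp\nabla W(x)$ with
\begin{align}
\xi^\tp\nabla^2W(x)\,\xi<\kappa|\nabla W(x)|. \label{eq:flat}
\end{align}
Then the following hold for every $W$-design, every $(Z,\kappa)$-arrangement and all CBFs.\\
{\bf(i)} Every solution in $\Cs$ converges to an equilibrium. The origin is asymptotically stable, and every other equilibrium has a Jacobian with a positive eigenvalue.\\
{\bf(ii)} If $0<w_0\le\infty$ and $f_{cl}$ is locally Lipschitz near $\Cs\cap\{W\le w_0\}$, then almost every solution starting in that set converges to the origin.
\end{proposition}
\begin{proof}
At a boundary equilibrium, $T=\nabla W^\perp$, and \eqref{eq:grad} gives
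\[
J=\mu M_T^{-1}\big(|\nabla W|S-(\nabla^2W)_T\big).
\]
The symmetric matrix in parentheses has a positive direction by \eqref{eq:flat}. Since $M_T>0$, $J$ has a positive eigenvalue.

By \eqref{eq:grad} and \eqref{eq:key}, $\dot W\le-|\dot x|_{G^{-1}}^2/\mu$ off the origin. Solutions are therefore bounded, and $\dot x\to0$ by Barbalat's lemma. The limit set of a solution is thus a compact connected set of equilibria on which $W$ has a constant value $W_\infty$. The origin is an isolated equilibrium, so it is asymptotically stable.

Any limit set other than $\{0\}$ lies in a single $\partial\Ob_i$, and \eqref{eq:active} holds for all large times. Let $y$ be the point of $\Ob_i$ nearest to $x$, let $h=h_i(x)$, and let $w$ be the restriction of $W-W_\infty$ to $\partial\Ob_i$, with intrinsic gradient $\nabla w$. From \eqref{eq:active}, uniformly near the limit set,
\[
\dot y=-\mu M_T^{-1}\nabla w(y)+O(h),\qquad \dot h=-\alpha_i(h).
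\]
For a large constant $\Lambda$, the function $\mathcal E=w(y)+\Lambda h^2$ then satisfies
\[
\dot{\mathcal E}\le-c(|\nabla w|+h)^2,\qquad |\dot x|\le C(|\nabla w|+h).
\]
So $\mathcal E$ decreases to zero. This is the one step that needs $W$ to be real analytic, \emph{which we assume in this proposition}; the $W$ constructed below is a polynomial. The {\L}ojasiewicz inequality \cite{Loj} gives $|w|^\vartheta\le C|\nabla w|$ near the limit set for some $\vartheta\in[\frac12,1)$. Hence $\mathcal E^\vartheta\le C(|\nabla w|+h)$, and $-\frac{d}{dt}\mathcal E^{1-\vartheta}\ge c|\dot x|$ while $\mathcal E>0$. If $\mathcal E$ reaches zero, the solution is stationary. In both cases it has finite length and converges. This proves {\bf(i)}, and {\bf(ii)} follows from Lemma~\ref{lem:null}.
\end{proof}

\subsection{Construction of a Convex CLF}

The level sets of a convex function must bend sharply somewhere. The idea is to keep their corners outside $Z$, by taking convex hulls of a growing set of points that avoid $Z$.

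\begin{definition}[Fences and Chains]
A \emph{fence} is the boundary of a compact convex set with the origin in its interior. Given $Z$ and $d>0$, a \emph{$d$-chain} is a sequence $q_0=0,q_1,\dots,q_L$ of points at distance at least $8d$ from $Z$, such that each $q_j$ with $j\ge1$ is within distance $d$ of the convex hull of its predecessors.
\end{definition}

\begin{lemma}\label{lem:chain}
If a compact set $Z\not\ni0$ contains no fence, then every ball lies in the convex hull of a $d$-chain for some $d>0$.
\end{lemma}
\begin{proof}
Let $U$ be the set of points having a neighborhood that, for every small $d$, lies in the hull of a $d$-chain. A concatenation of $d$-chains is a $d$-chain. Hence $U$ is open and convex, and by compactness it suffices to show $U=\R^n$.

Let $y\notin Z$ be the origin or a point of $\partial U$. Take a closed ball about $y$ that misses $Z$. For small $d$, the hull of some $d$-chain contains a point of this ball. Append that point, and then walk inside the ball, in steps of length at most $d$, through the vertices of a fixed simplex with $y$ in its interior. This shows $y\in U$. Therefore $0\in U$ and $\partial U\subset Z$.

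If $U\ne\R^n$, then $U$ lies in a half-space. The exterior of a large ball is connected, misses $\partial U$ and is not contained in $U$, so it misses $U$. Then $U$ is bounded and $\partial U$ is a fence in $Z$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:W}
If a compact set $Z\not\ni0$ contains no fence, then for every $\kappa>0$ there is a strongly convex polynomial $W$, with minimum $W(0)=0$, that satisfies \eqref{eq:flat} on $Z$.
\end{proposition}
\begin{proof}
Choose $R$ with $Z\subset B_R$, and a $d$-chain whose hull contains $B_{2R}$. Let $0<\varepsilon\le d/(L+1)$.

{\bf Step 1 (Level sets).} For a unit vector $e$ and $\sigma\in[0,2d]$, define
\begin{align}
s_j=e\cdot q_j+4d-2^j\sigma,\qquad s=\varepsilon\log\sum_{j=0}^L\exp(s_j/\varepsilon). \label{eq:support}
\end{align}
Put $r_j=s-s_j\ge0$ and $\theta_j=\exp(-r_j/\varepsilon)$, so that $\sum_j\theta_j=1$. Let $\bar q$ and $\Xi$ be the mean and covariance of the $q_j$ with weights $\theta_j$. Since $t\exp(-t)\le1$ and $t^2\exp(-t)\le1$ for $t\ge0$,
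\begin{align}
\textstyle\sum_j\theta_jr_j\le d,\qquad \sum_j\theta_jr_j^2\le d^2. \label{eq:moments}
\end{align}
For $j\ge1$, the chain property gives $i<j$ with $e\cdot q_i\ge e\cdot q_j-d$. Thus
\begin{align}
r_j\ge s_i-s_j\ge2^{j-1}\sigma-d. \label{eq:pred}
\end{align}
Hence $0\le2^j\sigma\le2d+2r_j$, which also holds for $j=0$. Equivalently,
\begin{align}
|e\cdot q_j-(s-3d)|\le d+r_j\quad\text{for all }j. \label{eq:height}
\end{align}
Set $b=s-e\cdot\bar q$. From \eqref{eq:moments} and \eqref{eq:height},
\begin{align}
d\le b\le5d,\qquad e^\tp\Xi e\le4d^2. \label{eq:bounds}
\end{align}

We use the following fact \cite[Sec.~2.5]{Schneider}. Let $s$ be smooth on the unit sphere, with spherical gradient $\nabla_{\!\mathbb S}s$ and Hessian $\nabla_{\!\mathbb S}^2s$. If $\nabla_{\!\mathbb S}^2s+sI>0$, then $s$ is the support function of a smooth convex body. Its boundary point with outer normal $e$ is $\nabla_{\!\mathbb S}s+se$, and its principal radii of curvature there are the eigenvalues of $\nabla_{\!\mathbb S}^2s+sI$.

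As a function of $e\in\R^n$, \eqref{eq:support} has gradient $\bar q$ and Hessian $\Xi/\varepsilon$. Therefore
\begin{align}
\nabla_{\!\mathbb S}^2s+sI=\varepsilon^{-1}\Xi_{e^\perp}+bI>0. \label{eq:radii}
\end{align}
So $s(\cdot,\sigma)$ defines a body $K_\sigma$ with boundary points $x(e,\sigma)=\bar q+be$. Since $e\cdot\partial_\sigma x=\partial_\sigma s<0$, the bodies are strictly nested and $(e,\sigma)\mapsto x$ is a diffeomorphism onto the shell $K_0\setminus\intr K_{2d}$.

The interior of $K_0$ contains $B_{2R}$. At $\sigma=2d$, \eqref{eq:pred} shows that the largest $s_j$ is $s_0=2d$, so $B_{2d}\subset K_{2d}\subset B_{3d}$. Thus $Z$ lies in the interior of the shell.

{\bf Step 2 (A flat direction).} Let $x=\bar q+be\in Z$. Then $|q_j-\bar q|\ge8d-5d$ for every $j$, so $\operatorname{tr}\Xi\ge9d^2$. By \eqref{eq:bounds}, $\operatorname{tr}\Xi_{e^\perp}\ge5d^2$. By \eqref{eq:radii}, one principal radius at $x$ is at least $5d^2/((n-1)\varepsilon)$. Fix $\varepsilon$ so small that this exceeds $1/\kappa$.

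{\bf Step 3 (A convex function).} Regard $\sigma$ as a function on the shell. Its gradient does not vanish, and $-\nabla^2\sigma$ is positive definite on $\nabla\sigma^\perp$. We apply the classical exponential convexification. The function $F=\exp(-\Lambda\sigma)$ has
\[
\nabla^2F=\Lambda F\,(\Lambda\nabla\sigma\nabla\sigma^\tp-\nabla^2\sigma),
\]
which is positive definite on the compact shell for large $\Lambda$. By Step 2, $F$ satisfies \eqref{eq:flat} on $Z$.

Choose $c_1,c_2>0$ such that $F_1=c_1+c_2|x|^2$ lies strictly between $F|_{\partial K_{2d}}$ and $\min_ZF$ throughout $K_0$. Let $\chi$ be smooth and convex, with $\chi(t)=|t|$ outside a small interval about zero. The regularized maximum $\frac12(F+F_1+\chi(F-F_1))$ has positive definite Hessian, equals $F$ near $Z$, and equals $F_1$ near $\partial K_{2d}$. Extend it by $F_1$ inside $K_{2d}$ and subtract $c_1$. The result is smooth on $B_{2R}$, has positive definite Hessian and minimum zero at the origin, and satisfies \eqref{eq:flat} on $Z$.

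{\bf Step 4 (A polynomial).} Approximate this function in $C^2(B_{2R})$ by a polynomial $P$ with $P(0)=0$ and $\nabla P(0)=0$. For a close approximation the same properties hold. Put
\[
W=P+\big(|x|^2/(2R^2)\big)^l .
\]
The added term is convex and tends to zero in $C^2(B_R)$ as $l\to\infty$. Outside $B_{2R}$ its Hessian is at least $lR^{-2}(|x|^2/(2R^2))^{l-1}I$, which exceeds $(\|\nabla^2P\|+1)I$ there for large $l$. So $W$ has the required properties.
\end{proof}

\subsection{Construction of Traps}

\begin{definition}[Traps]
An arrangement \emph{traps} a design if there is a bounded set with the following property. For every choice of the functions $h_i$ and all sufficiently large gains, it contains a nonempty open set of safe states from which no solution converges to the origin.
\end{definition}

A general design need not have a point at which a convex obstacle creates a stable equilibrium. The next result builds a different kind of trap, out of thin ellipsoids laid like roof shingles. A trajectory can slip between them. However, by \eqref{eq:key} it must advance along $\omega$, and the shingles are tilted so that this advance carries it back inside.

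\begin{proposition}\label{prop:shingle}
Consider a stabilizing design and an open set $U\not\ni0$. Let $Q\not\ni0$ be a compact domain with smooth boundary $\Sigma$ and inward unit normal $\nu_0$. Suppose that each $x\in\Sigma$ satisfies at least one of the following conditions:\\
{\bf(a)} $\nu_0(x)\cdot f_0(x)>0$;\\
{\bf(b)} $x\in U$, and $\omega(x)$, $\nu_0(x)$ are linearly independent.\\
Then for every $\kappa>0$ the design is trapped by a $(U,\kappa)$-arrangement of ellipsoids.
\end{proposition}
\begin{proof}
For small $c_0>0$, condition {\bf(b)} holds on the compact set $\Sigma_1=\{x\in\Sigma:\nu_0\cdot f_0\le c_0\}$. On $\Sigma$ define
\[
\nu=\frac{\nu_0-\theta\omega}{|\nu_0-\theta\omega|}.
\]
Fix $\theta>0$ so small that $\frac12\le|\nu_0-\theta\omega|\le2$ on $\Sigma$ and $\nu\cdot f_0\ge c_0/2$ on $\Sigma\setminus\Sigma_1$. On $\Sigma_1$, the angle between $\omega$ and $\pm\nu$ is bounded below.

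Let $\rho>0$ be small and $b=\rho^{3/2}$, so that $\rho^2\ll b\ll\rho$. All constants below are independent of $\rho$, of the base point and of the CBFs. For $x\in\Sigma$ write
\[
\mathcal B(x;r,s)=\{y:|y-x|<r,\ |\nu(x)\cdot(y-x)|<s\}.
\]
Over distances $O(\rho)$ the field $\nu$ changes by $O(\rho)$. Heights measured along two nearby values of $\nu$ therefore agree up to $O(\rho^2)$.

{\bf Step 1 (The arrangement).} Select $x_1,x_2,\dots\in\Sigma_1$, each outside the sets $\mathcal B(x_j;\rho/8,b)$ of its predecessors, until these sets cover $\Sigma_1$. The process ends because the points are $b$-separated.

For any $x\in\Sigma$, consider the points $x_j$ in $\mathcal B(x;3\rho,20b)$. The translates of $\mathcal B(x;\rho/16,b/4)$ centered at them are disjoint and lie in $\mathcal B(x;4\rho,21b)$. Comparing volumes, their number is at most a constant $N_0$.

Let $\Ob_j$ be the ellipsoid of revolution with axis $\nu(x_j)$, equatorial radius $\rho$, polar semi-axis $\kappa\rho^2$ and center
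\[
o_j=x_j-t_j\nu(x_j),\qquad t_j\in[2b,3b].
\]
The smallest principal curvature of an ellipsoid is its shortest semi-axis divided by the square of its longest, which here equals $\kappa$. For small $\rho$, $\Ob_j\subset U$.

Choose the $t_j$ in order. At most $N_0$ earlier ellipsoids can meet $\Ob_j$ for any value of $t_j$. Each has extent $O(\rho^2)$ along $\nu(x_j)$, so it excludes only values of $t_j$ in an interval of length $O(\rho^2)$. Since $\rho^2\ll b$, the ellipsoids can be made disjoint.

Now fix any functions $h_j$. Take the gain so large that Lemma~\ref{lem:gain} holds with $\eta=\rho^2$ on the safe states within distance one of $Q$. Consider a solution starting at $x\in\Sigma\cap\Cs$, and define
\begin{gather*}
z(y)=\nu(x)\cdot(y-x),\qquad w(y)=\omega(x)\cdot(y-x),\\
\mathcal T=\{y:|y-x|<\rho/2,\ -5b<z(y)<b\}.
\end{gather*}
At most $N_0$ ellipsoids come within $\rho^2$ of $\overline{\mathcal T}$. We claim that if the solution leaves $\mathcal T$, its first exit point $y_*$ lies in $\intr Q$.

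{\bf Step 2 (No exit at $z=-5b$).} Suppose first that $x\in\Sigma_1$, so that $x\in\mathcal B(x_j;\rho/8,b)$ for some $j$. The function $y\mapsto\nu(x_j)\cdot(y-o_j)$ is positive at $x$. Where $z=-5b$ in $\overline{\mathcal T}$, it is at most $-b+O(\rho^2)<0$. Its zeros in $\overline{\mathcal T}$ are within $\rho/2+\rho/8+3b<\rho$ of $o_j$, so they lie in $\intr\Ob_j$. A safe solution cannot cross them.

Suppose instead that $x\notin\Sigma_1$. Then $\nu(x)\cdot f_0>0$ on $\overline{\mathcal T}$. The $\rho^2$-neighborhoods of the nearby ellipsoids occupy a set of heights $z$ of measure $O(\rho^2)$. At some height in $(-5b,0)$, therefore, no CBF constraint is active. There $\dot z>0$, so this height cannot be crossed downward.

{\bf Step 3 (Advance along $\omega$).} Let $\mathcal S_\sigma$ be the set of safe points of $\overline{\mathcal T}$ with $|f_{cl}|\le\sigma$, where $\sigma$ is below a small constant. At $y\in\mathcal S_\sigma$, \eqref{eq:kkt} shows that some constraint $j$ is active and $|\omega+\lambda_j\nabla h_j|\le C\sigma$. By Lemma~\ref{lem:gain}, $y$ is within $\rho^2$ of a point of $\partial\Ob_j$ whose normal is within $C(\sigma+\rho)$ of $-\omega(x_j)/|\omega(x_j)|$.

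Write $\Ob_j=o_j+A B_1$ with $A$ symmetric positive definite. The boundary point with normal $\nn$ is $o_j+A^2\nn/|A\nn|$. For normals bounded away from $\pm\nu(x_j)$ we have $|A\nn|\ge c\rho$, so this map is $C\rho$-Lipschitz. Consequently
\begin{align}
\mathcal S_\sigma\text{ is covered by $N_0$ balls of radius }C\rho(\sigma+\rho). \label{eq:slow}
\end{align}

By \eqref{eq:key}, the velocity $v$ in $\overline{\mathcal T}$ satisfies $\dot w\ge2c|v|^2-C\rho|v|$. Thus $\dot w\ge c|v|^2>0$ outside $\mathcal S_{C_1\rho}$, for a constant $C_1$. Every value that $w$ crosses downward belongs to $w(\mathcal S_{C_1\rho})$, which has measure $O(\rho^2)$ by \eqref{eq:slow}. So $w$ drops by at most $O(\rho^2)$ over any time interval before the exit. In particular, $w(y_*)\ge-C\rho^2$.

Suppose that $|y_*-x|=\rho/2$. Fix $\sigma>0$, independent of $\rho$, such that the balls in \eqref{eq:slow} have total diameter at most $\rho/4$. The solution then crosses a spherical shell about $x$, of width $\rho/(4N_0+4)$, that misses $\mathcal S_\sigma$. During that crossing $\dot w\ge c\sigma|v|$. Hence $w(y_*)\ge c\rho$ in this case.

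{\bf Step 4 (Confinement).} Let $\phi$ be the signed distance to $\Sigma$, positive inside $Q$. By Taylor's formula,
\[
\phi(y_*)=|\nu_0(x)-\theta\omega(x)|\,z(y_*)+\theta w(y_*)+O(\rho^2).
\]
If $z(y_*)=b$, this is at least $b/2-C\rho^2>0$. If $|y_*-x|=\rho/2$, it is at least $\theta c\rho-10b-C\rho^2>0$. This proves the claim.

Suppose that a solution starting in $Q\cap\Cs$ reaches distance $\rho$ from $Q$. The claim, applied at its last earlier time in $Q$, gives a contradiction. For small $\rho$, no such solution converges to the origin. Finally, $Q\cap\Cs$ has nonempty interior, because the ellipsoids lie within $2\rho$ of $\Sigma$.
\end{proof}

As a first consequence, regard $\omega$ as the one-form $\sum_k\omega_k\,dx_k$. By \eqref{eq:grad}, $W$-designs satisfy $\omega\wedge d\omega=0$. This identity is forced wherever obstacles may appear.

\begin{theorem}[Traps without Stable Equilibria]\label{thm:frob}
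Let $n\ge3$, and let a stabilizing design have $\omega\wedge d\omega\ne0$ at some point of an open set $U\not\ni0$. Then the design is trapped by an arrangement of ellipsoids in $U$ for which every equilibrium other than the origin is unstable.
\end{theorem}
\begin{proof}
Shrink $U$ around that point so that $\overline U$ is compact and misses the origin. The form $\omega$ restricts to a contact form on a small piece of a three-dimensional affine subspace. By Darboux's theorem \cite{Geiges}, it equals $d\xi_3+\xi_1d\xi_2-\xi_2d\xi_1$ in local coordinates there. It is thus positive on the tangents of a small circle $\{\xi_3=0,\ \xi_1^2+\xi_2^2=r^2\}$.

Let $Q\subset U$ be a thin Euclidean tube around this curve. Each normal of $\partial Q$ is orthogonal to the tangent at the nearest point of the curve, whereas $\omega$ is not. So {\bf(b)} holds on $\partial Q$, and Proposition~\ref{prop:shingle} applies with any $\kappa$. For large $\kappa$, the matrix $(D\omega)_T+|\omega|S$ has positive definite symmetric part at every boundary equilibrium. All eigenvalues of \eqref{eq:J} then have positive real part.
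\end{proof}

For example, take $\dot x=u$ with $H=I$, $V=0$ and $u_{nom}=Ax$, where $A$ is Hurwitz and not symmetric. Then $\omega=Ax$, and $d\omega$ is a nonzero constant two-form. For $n\ge3$, Theorem~\ref{thm:frob} applies in every nonempty open set that misses the origin.

\section{Obstacle-Independent Liveness}

\subsection{The Fence Condition}

We can now prove the main result.

\begin{theorem}[Fence Theorem]\label{thm:main}
Let $\Omega\subset\R^n\setminus\{0\}$ be open.\\
{\bf(A)} Suppose that $\Omega$ contains no fence. For every compact $Z\subset\Omega$ and $\kappa>0$ there is a strongly convex polynomial $W$ such that conclusions {\bf(i)} and {\bf(ii)} of Proposition~\ref{prop:conv} hold for every $W$-design, every $(Z,\kappa)$-arrangement and all CBFs. In particular, almost every safe state converges to the origin if the CBFs have short range. For arbitrary $h_i$, the same holds in any given bounded set of safe states at all large gains.\\
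{\bf(B)} Suppose that $\Omega$ contains a fence. There are a compact $Z\subset\Omega$ and $\kappa>0$ such that every stabilizing design is trapped by some $(Z,\kappa)$-arrangement of ellipsoids.

Hence $\Omega$ contains no fence if and only if, for every compact $Z\subset\Omega$ and $\kappa>0$, some stabilizing design is trapped by no $(Z,\kappa)$-arrangement.
\end{theorem}
\begin{proof}
Part {\bf(A)} follows from Propositions~\ref{prop:conv} and \ref{prop:W}, with Lemma~\ref{lem:gain} applied on a sublevel set of $W$.

For {\bf(B)}, mollify the gauge function of the body bounded by the fence, add a small multiple of $|x|^2$, and subtract one. This gives a smooth, strongly convex $\varphi_0$ with $\varphi_0(0)<0$ and $\{\varphi_0=0\}\subset\Omega$. Let $Z\subset\Omega$ be a compact neighborhood of this hypersurface, and let $2\kappa>0$ be smaller than all its principal curvatures.

Fix a stabilizing design. On $\R^n\times(0,\infty)$ consider the map $(x,\lambda)\mapsto(\ell,\ell_0)\in\R^{n+1}$ given by
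\[
\ell=-\lambda\omega(x)-\nabla\varphi_0(x),\qquad \ell_0=-\varphi_0(x)-\ell\cdot x .
\]
By Sard's theorem it has arbitrarily small regular values. For one of them put $\varphi=\varphi_0+\ell\cdot x+\ell_0$. Then $\varphi(0)<0$, and $\{\varphi=0\}$ lies in $\intr Z$ and has curvatures above $2\kappa$. The preimages of $(\ell,\ell_0)$ correspond to the points of $\{\varphi=0\}$ where $\omega$ is opposite to $\nabla\varphi$. They form a compact discrete set, so there are finitely many.

As an auxiliary device, treat $\{\varphi\le0\}$ as the only obstacle, although it contains the goal. Choose $\eta>0$ with $\mathcal N=\{0\le\varphi\le\eta\}\subset\intr Z$. Use a CBF that equals $\varphi$ near $\{\varphi\le0\}$ and is constant on $\{\varphi\ge\eta\}$. The resulting closed-loop field $X$ is locally Lipschitz near the forward invariant set $E=\{\varphi\ge0\}$. It equals $f_0$ on $E\setminus\mathcal N$, so its solutions in $E$ exist for all positive times. By Lemma~\ref{lem:jac}, its equilibria in $E$ are the finitely many points just found. Elsewhere in $E$, $\omega\cdot X>0$ by \eqref{eq:key}.

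{\bf Case 1.} At some equilibrium $z$, the matrix $J$ has no eigenvalue with positive real part. For small $\epsilon>0$, the eigenvalues $\kappa_1,\dots,\kappa_{n-1}$ of $S'=S-\epsilon M_T$ exceed $\kappa$. Take the ellipsoid with a vertex at $z$, the same outer normal there, semi-axis $r$ along that normal, and semi-axes $\sqrt{r/\kappa_k}$ along the eigenvectors of $S'$. Its shape operator at $z$ is $S'$. For small $r$ it lies in $Z$ and has all curvatures at least $\min_k\kappa_k>\kappa$.

With this ellipsoid as the only obstacle, \eqref{eq:J} becomes $J-\epsilon|\omega|I$, which is Hurwitz. So $z$ is asymptotically stable for every CBF, and the design is trapped.

{\bf Case 2.} Every equilibrium of $X$ in $E$ has an eigenvalue with positive real part. By Lemma~\ref{lem:null}, some solution in $E$ converges to none of them. It visits $\mathcal N$ at arbitrarily large times, since otherwise it would follow $f_0$ to the origin. It therefore has a limit point in $\mathcal N$. If that point is an equilibrium, the solution crosses a small sphere about it infinitely often. In either event it has a limit point $y\in E\cap\intr Z$ with $X(y)\ne0$.

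We close this recurrent solution into an attracting cycle, by a version of the usual $C^0$ closing argument that preserves positivity against $\omega$. Take orthonormal coordinates $(s,\xi)\in\R\times\R^{n-1}$ centered at $y$, with $X(y)$ along the positive $s$-axis. There are $\vartheta>0$ and a neighborhood $\mathcal V\subset\intr Z$ of $y$ on which $\omega\cdot(1,\zeta)>0$ whenever $|\zeta|\le\vartheta$, and on which
\[
X=X_s\,(1,\zeta_X),\qquad X_s>0,\quad|\zeta_X|\le\vartheta/8 .
\]
Let $s\mapsto(s,\Psi_s(\xi))$ be the orbit through $(0,\xi)$. For a small $s_1$ and then a small $\epsilon$, the open flow box
\[
\mathcal F=\{(s,\Psi_s(\xi)):0<s<s_1,\ |\xi|<\epsilon\}
\]
lies in $\mathcal V$. The solution meets the disc $\{s=0,\ |\xi|<\epsilon\}$ infinitely often. Let $\xi_0,\xi_1$ be consecutive meeting points. Between them, the solution visits $\mathcal F$ only during its initial passage from $\xi_0$.

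Replace that passage by the graph of $s\mapsto\Psi_s(\xi_1+\chi(s)(\xi_0-\xi_1))$, where $\chi$ rises smoothly from $0$ to $1$ and is constant near both ends. This graph is Lipschitz with slope at most $\vartheta/8+O(\epsilon)$. Smoothing it away from its ends gives a $C^{1,1}$ graph $\xi=q(s)$ in $\mathcal F$ with slope at most $\vartheta/4$. Together with the rest of the arc, it forms a simple closed curve $\Gamma$.

Define a field $Y$ by adding to $\zeta_X$, inside $\mathcal F$, the term
\[
\beta\Big(\frac{|\xi-q(s)|}{r}\Big)\big[q'(s)-\zeta_X(s,q(s))-\Lambda\chi_1(s)(\xi-q(s))\big].
\]
Here $\beta$ and $\chi_1$ are smooth with values in $[0,1]$. The cutoff $\beta$ equals one near zero and vanishes beyond one, and $\chi_1\not\equiv0$ has compact support in $(0,s_1)$. The bracket vanishes for $s$ near $0$ and $s_1$. For any $\Lambda$ and small $r$, the term has compact support in $\mathcal F$, and the new slope is at most $\vartheta/2+\Lambda r\le\vartheta$. So $Y$ is locally Lipschitz, $\Gamma$ is a periodic orbit of $Y$, and $\omega\cdot Y>0$ near $\Gamma$.

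Near the graph, orbits of $Y$ satisfy $\frac{d}{ds}|\xi-q|\le(C-\Lambda\chi_1)|\xi-q|$. The remaining part of the return map has a local Lipschitz constant independent of $\Lambda$. For large $\Lambda$, the orbit $\Gamma$ is therefore asymptotically stable.

By Wilson's converse theorem \cite{Wilson}, the basin of $\Gamma$ carries a smooth, proper, nonnegative function that vanishes exactly on $\Gamma$ and has negative derivative along $Y$ elsewhere. Let $Q$ be a small sublevel set. Then $0\notin Q$, and on $\partial Q$ we have $\nu_0\cdot Y>0$ and $\omega\cdot Y>0$. Also $Y=f_0$ on $\partial Q\setminus\intr Z$.

We check Proposition~\ref{prop:shingle} with $U=\intr Z$. Outside $U$, condition {\bf(a)} holds. At a point of $U$ where {\bf(b)} fails, $\nu_0$ is a multiple of $\omega$. The multiple is positive, since both have positive product with $Y$. Then {\bf(a)} holds because $\omega\cdot f_0>0$. So the design is trapped.

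The final equivalence follows, since the last assertion of {\bf(A)} rules out a trap.
\end{proof}

\begin{corollary}[Compatible CLFs Exist]\label{cor:map}
For every arrangement there is a strongly convex polynomial $W$ such that {\bf(i)} and {\bf(ii)} of Proposition~\ref{prop:conv} hold for every $W$-design and all CBFs.
\end{corollary}
\begin{proof}
Let $\Omega$ be a union of pairwise disjoint open convex neighborhoods of the obstacles, none containing the origin. A fence is connected, so a fence in $\Omega$ would lie in one of them. By convexity, that neighborhood would contain the origin. Thus {\bf(A)} applies with $Z=\bigcup_i\Ob_i$.
\end{proof}

\begin{corollary}[One Path Suffices]\label{cor:path}
Let $\kappa>0$, and let the compact set $Z$ miss some path from the origin to infinity. Then a single strongly convex polynomial $W$ has the properties in Theorem~\ref{thm:main}{\bf(A)} for all $(Z,\kappa)$-arrangements.
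\end{corollary}
\begin{proof}
The path meets every fence, so $Z$ contains none. Apply Propositions~\ref{prop:conv} and \ref{prop:W}.
\end{proof}

\begin{remark}
A free path is not necessary. In the plane, a sufficiently thin neighborhood of a nonconvex simple closed curve around the origin separates the origin from infinity but contains no fence. On the other hand, keeping a ball around the goal clear never suffices, because its exterior contains a sphere.
\end{remark}

\subsection{Homogeneous CLFs and Overlapping Obstacles}

Corollary~\ref{cor:map} cannot be restricted to the quadratic CLFs of \cite{RA}, and it cannot be extended to the overlapping unsafe sets allowed in \cite{RCA}. Say that a family of obstacles \emph{blocks} a continuous positive definite function $W$ if some nonempty open set of safe states cannot be joined to the origin by any safe path along which $W$ is nonincreasing. No $W$-design reaches the goal from such states, whatever the CBFs.

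\begin{theorem}\label{thm:limits}
{\bf(i)} Some arrangement of $n+1$ ellipsoids blocks every positively homogeneous $W$.\\
{\bf(ii)} For $n\ge3$, some finite family of ellipsoids blocks every convex $W$, although their complement is connected and contains the origin, and no $n$ of them share a point.
\end{theorem}
\begin{proof}
{\bf(i)} Take linear functions $\ell_0,\dots,\ell_n$ such that $\Delta=\{\max_k\ell_k\le1\}$ is a simplex. Start with $R_0=1$. Given $R_k$, choose an ellipsoid $\Ob_k$ in the slab $\{|\ell_k-R_k|<R_k/2\}$ whose interior contains $3R_k\Delta\cap\{\ell_k=R_k\}$. Then choose $R_{k+1}\ge6R_k$ with $\Ob_k\subset\frac12R_{k+1}\Delta$. The ellipsoids are disjoint and miss the origin.

The sublevel sets of a homogeneous $W$ are compact dilates of each other. Let $k$ be an index for which $\max_{\{W\le1\}}\ell_k$ is largest, and let $K$ be the sublevel set with $\max_K\ell_k=3R_k$. Then $K\subset3R_k\Delta$. The nonempty open set $\intr K\cap\{\ell_k>2R_k\}$ meets no obstacle. Every path in $K$ from this set to the origin crosses $\{\ell_k=R_k\}$ inside $\intr\Ob_k$.

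{\bf(ii)} We first build a thin open-ended tube around a segment $x_0+[-\frac12,\frac12]e$, where $|e|=1$. Use orthonormal coordinates $(s,\xi)$ centered at $x_0$, with $s$ along $e$. Let $\Delta\subset\R^{n-1}$ be a regular simplex with unit vertices $v_1,\dots,v_n$. Its facets have circumradius $r_*<1$, and each point of a facet is within $r_*$ of a vertex. Fix $r\in(r_*,1)$ and $\beta\in(0,\frac12)$ with $r^2(1-4\beta^2)>r_*^2$. For $\eta>0$, consider the $n$ ellipsoids
\begin{align}
|\xi/\eta-v_k|^2\le r^2(1-4s^2). \label{eq:straw}
\end{align}
Since $r<1$, they miss the axis and have no common point. Their interiors cover the wall $[-\beta,\beta]\times\eta\,\partial\Delta$. They lie in the cylinder $\{|s|\le\frac12,\ |\xi|\le2\eta\}$, and any point outside them can leave this cylinder by increasing $|s|$.

Let $\mathcal K$ be the family of compact convex sets $K$ with $0\in K\subset B_1$ and volume $v_0$. Take $v_0>0$ so small that each of them has width less than $\beta$ in some direction. For each $K\in\mathcal K$ there is then a pair $(x_0,e)$ with
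\begin{align}
|x_0|<\tfrac14,\qquad x_0\in\intr K,\qquad x_0\pm\beta e\notin K. \label{eq:stab}
\end{align}
These conditions are open in $(K,x_0,e)$, and $\mathcal K$ is compact in the Hausdorff metric \cite[Sec.~1.8]{Schneider}. So finitely many pairs serve all $K$, with $x_0\pm\beta e$ at a uniform positive distance from $K$, and this persists under small perturbations of the pairs.

As $n\ge3$, we may perturb the pairs so that their segments are disjoint and miss the origin. Place the ellipsoids \eqref{eq:straw} around each segment. For small $\eta$, the cylinders are disjoint and lie in $B_1\setminus\{0\}$. The complement of all the ellipsoids is then connected, and no $n$ of them meet.

Let $W$ be convex and positive definite. The volume of $\{W\le w_0\}\cap B_1$ depends continuously on $w_0$, so this set belongs to $\mathcal K$ for some $w_0$. Take its pair from \eqref{eq:stab}. If $\eta$ is below the uniform distance above, then $W>w_0$ on both ends $\{\pm\beta\}\times\eta\Delta$ of the tube. A neighborhood of $x_0$ is safe and lies in $\{W\le w_0\}$. From it, a safe path with nonincreasing $W$ can cross neither the wall nor the ends.
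\end{proof}

For $n=3$, Theorem~\ref{thm:limits}{\bf(ii)} uses only pairwise overlaps of ellipsoids, the situation simulated in \cite{RCA}. Such overlaps can thus defeat every convex CLF even when the map is known, whereas disjoint obstacles never can.

Theorem~\ref{thm:main} concerns fully actuated plants and designs that see the obstacles only through the CBF constraints. The polynomial in {\bf(A)} depends on $Z$ and $\kappa$, and no bound on its degree is claimed. The traps in {\bf(B)} may have many obstacles and narrow gaps, so the theorem does not decide the problem when their number or spacing is restricted in advance.

\end{document}
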